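\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\var}{var}
\title{The cost of learning the dispersion coherently in quasi-posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-posteriors give calibrated inference on the $p$ coefficients of a generalized linear model when only two moments of the response are specified. They are coherent belief updates if the dispersion is known, but in practice it is estimated and plugged in. We ask what it takes to learn it within the update. We consider all Gibbs posteriors with a smooth additive loss and a nondegenerate Gaussian limit, in regressions with an intercept, continuous covariates, bounded parameter sets and a response that can take at least five values. Unless the variance function is constant, correct asymptotic coverage under every law with the stated moments requires at least $p$ auxiliary parameters. This bound is attained in overdispersed Poisson regression. If the quasi-posterior is to remain the conditional distribution of the coefficients, the exact number is $p+1$, for every smooth link and nonconstant variance function. For counts, we find the exact minimax calibration error of consistent joint posteriors on the coefficients and the dispersion alone. Finally, in overdispersed Poisson and logistic regression, no finite number of auxiliary parameters yields a calibrated posterior for the dispersion centered at its usual moment estimator.
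\end{abstract}

\section{Introduction}

In many applications of generalized linear models (\textsc{glm}s), one can say how the mean and the variance of a response depend on the covariates, and little else. Following \citet{wedderburn}, such knowledge is expressed by the second-order assumptions
\begin{equation}\label{eq:model}
\E(Y\mid x)=\mu=g^{-1}(x^\top\beta),\qquad \var(Y\mid x)=\psi V(\mu),
\end{equation}
where the link $g$ and the variance function $V$ are known, while $\beta\in\R^p$ and the dispersion $\psi$ are not. \citet{agnoletto} base Bayesian inference under \eqref{eq:model} on the quasi-posterior
\begin{equation}\label{eq:qp}
p_{\textsc q}(\beta\mid\text{data},\psi)\propto p(\beta)\exp\Big\{-\frac1\psi\sum_{i=1}^n\ell(\beta;x_i,y_i)\Big\},
\qquad \ell(\beta;x,y)=-\int_{t_0}^{\mu}\frac{y-t}{V(t)}\,dt,
\end{equation}
with $t_0$ an arbitrary value of the mean. They show that \eqref{eq:qp} is a coherent update in the sense of \citet{bissiri}, and that its credible sets have correct asymptotic coverage when $\psi$ is the true dispersion. Since that value is unknown, they substitute the moment estimator
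\begin{equation}\label{eq:pearson}
\hat\psi=\frac1{n-p}\sum_{i=1}^n\frac{(y_i-\hat\mu_i)^2}{V(\hat\mu_i)},
\end{equation}
where $\hat\mu_i$ is the quasi-likelihood fit. After the substitution the loss is no longer additive, so updating in two batches differs from updating once. They leave open whether $\psi$ can instead be given a prior, and its uncertainty quantified, within the framework of \citet{bissiri}.

Several ways of handling $\psi$ are available. Extended quasi-likelihood \citep{nelder} and double exponential families \citep{efron} add a term in $\psi$ to the loss, but the resulting estimator can be inconsistent \citep{davidian}. \citet{linero} updates the dispersion inside a sampler by extended quasi-likelihood, pseudo-likelihood or the Bayesian bootstrap, and notes that the last two raise issues of compatibility with the quasi-posterior. \citet{hadj} retain the plug-in. For general losses, the scale has been tuned from the data \citep{lyddon,syring} or learned on held-out observations \citep{lee}. \citet{frazier} obtain calibration from a non-additive loss, and remark that neither their method nor earlier calibration methods are coherent. We know of no lower bound on what coherence costs under \eqref{eq:model}.

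The closest negative results concern point estimation. \citet{gourieroux} characterize the likelihoods that are consistent whenever two moments are correct. \citet{fissler} and \citet{dimitriadis} show how the symmetry of second derivatives restricts the estimating functions that come from a loss. Elicitation complexity \citep{frongillo,jia} counts the parameters that a loss needs in order to identify a functional. Here identification is cheap, because the Gaussian likelihood identifies $(\beta,\psi)$ with one parameter besides $\beta$. The difficulty is that the curvature of the loss must also reproduce the sampling variance.

In this paper we allow any smooth additive loss in $\beta$ and $k$ auxiliary parameters whose posterior has the usual nondegenerate Gaussian limit. In the setting of Section~\ref{sec:setting}, which has an intercept, continuous covariates and a response with at least five possible values, calibration for $\beta$ under a nonconstant $V$ forces $k\ge p$. It forces $k\ge p+1$ if \eqref{eq:qp} is kept as the conditional distribution of $\beta$. Section~\ref{sec:count} gives these bounds, a loss that attains the second for every link and variance function, and a loss that attains the first when $V\circ g^{-1}$ is exponential. Section~\ref{sec:minimax} computes how close a consistent posterior on $(\beta,\psi)$ alone can come to calibration for counts. Section~\ref{sec:psi} shows that, unless $(V\circ g^{-1})^{-2}$ is a polynomial, no such update of any dimension gives a calibrated posterior for $\psi$ around \eqref{eq:pearson}. All proofs are in the Appendix.

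\section{Coherent updates under second-order assumptions}\label{sec:setting}

\subsection{The model}

Let $p\ge2$ and $\cX=\{1\}\times\cX'$, where $\cX'\subset\R^{p-1}$ is compact and convex with nonempty interior. Responses lie in $\cY\subseteq\R$. The inverse link is smooth on $\R$ with nonvanishing derivative, and $V$ is smooth and positive on its range. Smooth always means infinitely differentiable. We write $\mu=\mu(x,\beta)$ and $z=\nabla_\beta\mu=x/g'(\mu)$, and we omit the argument $\mu$ of $V$ and its derivatives.

Fix a bounded open convex set $B\subset\R^p$ and $0<\psi_1<\psi_2<\infty$, and put $\Phi=B\times(\psi_1,\psi_2)$. The model $\cF$ consists of all laws on $\cX\times\cY$ that satisfy \eqref{eq:model} for some $(\beta_0,\psi_0)\in\Phi$ and have $\E(xx^\top)$ nonsingular. The data are independent draws from some $F\in\cF$. We put $I_F=\E(zz^\top/V)$, evaluated at $\beta_0$.

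For the lower bounds, two moments must leave some freedom in the next two. We use the following condition.
\begin{itemize}
\item[(R)] For each $x\in\cX$ and $(\beta,\psi)\in\Phi$, some distribution on $\cY$ whose support is finite and has at least five points has mean $\mu$ and variance $\psi V(\mu)$.
\end{itemize}
It holds for $\cY=\R$, and for counts with $V(\mu)=\mu$ and $\psi_1\ge1$ (see Appendix~\ref{app:minimax}). The beta-binomial distribution shows that it holds for proportions out of $N\ge4$ trials with $V(\mu)=\mu(1-\mu)$ and $(\psi_1,\psi_2)\subseteq(1/N,1)$.

\subsection{Regular and calibrated updates}

\begin{definition}
A \emph{coherent update with $k$ auxiliary parameters} is a posterior
\[
p_L(\theta\mid\text{data})\propto p(\theta)\exp\Big\{-\sum_{i=1}^nL(\theta;x_i,y_i)\Big\},\qquad\theta=(\beta,\lambda)\in\Theta,
\]
where $\Theta\subseteq\R^{p+k}$ is open and, for each $y$, the loss $L$ and all its $\theta$-derivatives are continuous in $(\theta,x)$. The loss and the prior do not depend on $n$ or $F$. The update is a \emph{hierarchical quasi-posterior} if
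\begin{equation}\label{eq:hier}
L(\theta;x,y)=\ell(\beta;x,y)/\Psi(\lambda)+L_0(\lambda;x,y)
\end{equation}
for a smooth function $\Psi>0$.
\end{definition}

Under \eqref{eq:hier}, the posterior of $\beta$ given $\lambda$ is exactly a quasi-posterior with dispersion $\Psi(\lambda)$. In general, $\lambda$ need not have any interpretation and $L$ need not depend on $\beta$ only through $x^\top\beta$.

\begin{definition}\label{def:regular}
The update is \emph{regular} at $F$ if there is $\theta_F=(\beta_0,\lambda_F)$ with the following properties. First, $\E\nabla L(\theta_F)=0$ and $J=\E\nabla^2L(\theta_F)$ is positive definite. Second, $\iota=-\{J^{-1}\nabla L(\theta_F)\}_\beta$ is square integrable. Third, with $\Sigma=(J^{-1})_{\beta\beta}$, the marginal posterior of $\beta$ satisfies
\[
\Big\|p_L(\beta\mid\text{data})-\mathcal N_p\Big(\beta_0+\frac1n\sum_{i=1}^n\iota(x_i,y_i),\ \frac{\Sigma}{n}\Big)\Big\|_{\rm TV}\to0\quad\text{in probability}.
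\]
\end{definition}

This is the usual conclusion of Bernstein--von Mises theory for generalized posteriors \citep{miller}. The limit $\lambda_F$ may depend on any feature of $F$, and we do not assume that it does so continuously. For $c\ne0$, the ratio of the sampling variance to the posterior variance of $c^\top\beta$ is
\[
\kappa(F,c)=\E\{(c^\top\iota)^2\}\big/c^\top\Sigma c .
\]
Let $Z$ be standard normal and $\Pr(|Z|\le q_\rho)=\rho\in(0,1)$. The equal-tailed credible interval of level $\rho$ for $c^\top\beta$ has limiting coverage $\Pr(\kappa^{1/2}|Z|\le q_\rho)$. We call a regular update \emph{calibrated} at $F$ if this equals $\rho$ for all $c$. Equivalently,
\begin{equation}\label{eq:cal}
\E(\iota\iota^\top)=\Sigma .
\end{equation}
No efficiency is required.

\section{Number of auxiliary parameters}\label{sec:count}

\subsection{Lower bound}

When $V$ is constant, the Gaussian likelihood with unknown variance is calibrated throughout $\cF$ and has $k=1$. Any dependence of the variance on the mean changes this.

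\begin{theorem}\label{th:lower}
Assume {\rm(R)} and that $V'\{\mu(x,\beta)\}\neq0$ for some $(x,\beta)\in\cX\times B$. Suppose that a coherent update is regular and calibrated at every $F\in\cF$. Then $k\ge p$. If the update is a hierarchical quasi-posterior, then $k\ge p+1$.
\end{theorem}

In particular, no term $L_0(\psi;x,y)$ turns \eqref{eq:qp} into a regular and calibrated posterior on $(\beta,\psi)$. The proof uses only laws with finitely many response values and with $(\beta_0,\psi_0)$ in a small neighborhood, so heavy tails and extreme parameter values play no role.

The obstruction is easiest to see when $\theta=(\beta,\psi)$, both components are estimated consistently, and $\nabla_\beta L=-z(y-\mu)/(\psi V)$. Equality of mixed derivatives then forces the coefficient of $y^2$ in $\partial_\psi L$ to be
\[
-1/\{\psi^2V(2+\psi V'')\},
\]
and also forces it to be free of $\beta$. Both can hold only if $V$ is constant. In general the auxiliary parameters may follow higher moments or features of the covariate distribution, and the score for $\beta$ is arbitrary. The main part of the proof shows that fewer than $p$ such parameters always leave a direction in $\beta$, and a region of covariates, in which the same calculation applies.

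\subsection{Updates that attain the bound}

Write $G(y;m,v)=(y-m)^2/(2v)+\frac12\log v$. Our first loss uses a second copy $\gamma$ of the coefficients, from whose residuals the dispersion is learned:
\begin{equation}\label{eq:double}
L(\beta,\psi,\gamma)=\frac{\ell(\beta)-\ell(\gamma)}{\psi}+\frac{\ell(\gamma)}{\psi_1}+G\big[y;\mu(x,\gamma),\psi V\{\mu(x,\gamma)\}\big],\qquad\Theta=\Phi\times B.
\end{equation}
The first term vanishes at $\beta=\gamma$, so it does not bias $\psi$. The second term offsets the negative sign of $\ell(\gamma)$ in the first.

One parameter can be saved if $V\{g^{-1}(\eta)\}=\exp(c_0+c_1\eta)$, because the dispersion then merges with an intercept. In that case we use the heteroscedastic Gaussian likelihood of \citet{harvey},
\begin{equation}\label{eq:harvey}
L(\beta,\lambda)=G\{y;\mu(x,\beta),\exp(x^\top\lambda)\},\qquad\Theta=B\times B',
\end{equation}
where $B'\subset\R^p$ is an open ball containing $c_1\beta+(c_0+\log\psi,0,\dots,0)^\top$ for all $(\beta,\psi)\in\Phi$.

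\begin{theorem}\label{th:upper}
Let the prior have a continuous positive density on $\Theta$. The loss \eqref{eq:double} defines a hierarchical quasi-posterior with $k=p+1$ that is regular and calibrated at every $F\in\cF$, with
\[
\iota=I_F^{-1}z(y-\mu)/V,\qquad\Sigma=\psi_0I_F^{-1}.
\]
If $V\{g^{-1}(\eta)\}=\exp(c_0+c_1\eta)$, the loss \eqref{eq:harvey} defines a coherent update with $k=p$ that is regular and calibrated at every $F\in\cF$, with the same $\iota$ and $\Sigma$.
\end{theorem}

Both updates have the same Gaussian limit for $\beta$ as the quasi-posterior with known dispersion, and neither needs a moment beyond the second.

\begin{example}[Three standard models]\label{ex:three}
\citet{agnoletto} single out overdispersed Poisson regression, heteroscedastic regression with identity link and $V(\mu)=e^\mu$, and overdispersed logistic regression. Assume (R). In all three, the smallest calibrated regular hierarchical quasi-posterior has $k=p+1$. In the first two $V\{g^{-1}(\eta)\}=e^\eta$, so the minimum over all regular updates is exactly $p$. In the third it is $p$ or $p+1$, and our results do not decide which.
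\end{example}

\section{Calibration error of joint posteriors}\label{sec:minimax}

Theorem~\ref{th:lower} concerns exact calibration, and one may hope that a posterior on $(\beta,\psi)$ comes close. We settle this for counts when both components are estimated consistently. Let $\cY=\{0,1,\dots\}$, $g=\log$, $V(\mu)=\mu$, $\psi_1\ge1$ and
\[
B=\{\beta:\mu_1<\exp(x^\top\beta)<\mu_2\text{ for all }x\in\cX\},\qquad0<\mu_1<\mu_2<\infty.
\]
Let $\bar\mu$ and $\bar\psi$ be the midpoints of $(\mu_1,\mu_2)$ and $(\psi_1,\psi_2)$, and define
\[
\varepsilon=\frac{\mu_2-\mu_1}{\mu_2+\mu_1}\cdot\frac{\psi_2-\psi_1}{\psi_2+\psi_1},\qquad
\kappa_-=\inf_{F\in\cF,\,c\ne0}\kappa(F,c),\qquad\kappa_+=\sup_{F\in\cF,\,c\ne0}\kappa(F,c).
\]

\begin{theorem}\label{th:minimax}
In this setting, suppose that a coherent update with $k<p$ is regular at every $F\in\cF$ and that $\theta_F$ is a smooth function of $(\beta_0,\psi_0)$ alone. Then
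\begin{equation}\label{eq:minimax}
(1-\varepsilon)\kappa_+\ge(1+\varepsilon)\kappa_-,\qquad\text{and hence}\qquad\sup_{F,c}|\kappa(F,c)-1|\ge\varepsilon .
\end{equation}
Equality holds in both for the loss
\begin{equation}\label{eq:best}
L(\beta,\psi)=\frac{\mu-y\log\mu}{\bar\psi}+\frac1{2\bar\mu}\Big\{\Big(\frac1\psi-\frac1{\bar\psi}\Big)(y-\mu)^2+y\log\psi\Big\},\qquad\Theta=\Phi,
\end{equation}
with any continuous positive prior density. This update is regular at every $F\in\cF$, with $\theta_F=(\beta_0,\psi_0)$.
\end{theorem}

The error is small only if the means vary little or the dispersion is nearly known.

\begin{example}[Overdispersed count data]
Consider an update covered by Theorem~\ref{th:minimax}. If it never undercovers, then $\kappa_+\le1$, and in the worst case its intervals are longer than calibrated intervals with the same center by a factor of at least $\{(1+\varepsilon)/(1-\varepsilon)\}^{1/2}$. If it never overcovers, then $\kappa_+\ge(1+\varepsilon)/(1-\varepsilon)$, which bounds its worst coverage from above. Table~\ref{tab} evaluates both bounds.
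\end{example}

\begin{table}[ht]
\centering
\caption{\small Bounds implied by \eqref{eq:minimax}, rounded to two decimals.}\label{tab}
\vspace{0.2cm}
\begin{tabular}{rrccc}
$\mu_2/\mu_1$&$\psi_2/\psi_1$&$\varepsilon$&Length factor&Coverage at $\rho=0.95$\\
\midrule
10&3&0.41&1.54&0.80\\
100&10&0.80&3.02&0.48\\
1000&100&0.98&9.53&0.16
\end{tabular}
\end{table}

\section{Uncertainty quantification for the dispersion}\label{sec:psi}

The loss \eqref{eq:double} produces a consistent posterior for $\psi$, but Theorem~\ref{th:upper} says nothing about its coverage. The natural counterpart of the results of \citet{agnoletto} would be a posterior for $\psi$ that is centered at $\hat\psi$ and has the right spread. For bounded responses, the influence function of \eqref{eq:pearson} is
\[
\iota_{\textsc p}=\frac{(y-\mu)^2}{V}-\psi_0-\psi_0\,\E\Big(\frac{V'z}{V}\Big)^{\!\top}I_F^{-1}\frac{z(y-\mu)}{V}.
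\]
Let now $\theta=(\psi,\lambda)$, where $\lambda$ may include $\beta$, and read Definition~\ref{def:regular} with $\psi$ in place of $\beta$. Such a posterior would have $\Sigma=\E(\iota_{\textsc p}^2)$.

\begin{theorem}\label{th:psi}
Assume {\rm(R)} and that $H(\eta)=V\{g^{-1}(\eta)\}^{-2}$ is not a polynomial on the interval $\{x^\top\beta:x\in\cX,\beta\in B\}$. Then no coherent update, whatever its finite dimension, is regular for $\psi$ with $\Sigma=\E(\iota_{\textsc p}^2)$ at every $F\in\cF$ with bounded response.
\end{theorem}

The condition on $H$ holds in all three models of Example~\ref{ex:three}. The variance of $\hat\psi$ involves $\E\{H(x^\top\beta_0)Y^4\}$. The proof shows that the weights given to $y^4$ by the scores of a loss stay in one finite-dimensional space as $\beta_0$ moves along suitable paths, whereas the functions $H(x^\top\beta_0)$ do not.

\section{Discussion}

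The plug-in step in the quasi-posterior can be removed with no first-order loss for $\beta$. Among regular updates, however, a nonconstant variance function makes it necessary to at least double the dimension, although only one scalar is unknown. This supports the plug-in as a default, with \eqref{eq:double} as an option when sequential coherence matters.

The lower bounds have definite limits. They concern smooth finite-dimensional losses with the Gaussian limit of Definition~\ref{def:regular}, and a single loss must serve for all covariate distributions. They do not cover purely categorical designs. Approximate calibration is treated only for the updates in Theorem~\ref{th:minimax}. Theorem~\ref{th:psi} does not exclude a calibrated posterior for $\psi$ centered at a different estimator, and it would be interesting to know the smallest dimension of such an update.

\appendix
\section{Proofs}

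\subsection{Preliminaries}\label{app:prelim}

We borrow two ideas from the theory of elicitation: the laws sharing a stationary point form a linear set \citep[see][]{frongillo}, and mixed derivatives of a loss must agree \citep{fissler}. A constant-rank reduction related to Lemma~\ref{lem:geom} is used by \citet{jia} for distributions on a finite set.

\paragraph{A local submodel.}
Fix $x_*\in\cX$ and $\phi_*\in\Phi$, and let $\cY_0$ be the support of the distribution given by (R). We replace $\cX$ by its intersection with a small closed ball around $x_*$, and $\Phi$ by a small neighborhood of $\phi_*$. Let $\mathcal E$ be the Banach space of continuous functions on $\cX\times\cY_0$, with the pairing $\ip fh=\sum_y\int fh\,dx$. For $\phi=(\beta,\psi)$ put
\[
\nu_1=y-\mu,\qquad\nu_2=(y-\mu)^2-\psi V-\psi V'(y-\mu).
\]
The correction by $V'$ is that of \citet{farrington}. Let $N_\phi$ be the space of functions $a\nu_1+b\nu_2$, with $a,b$ continuous functions of $x$. Let $\Pi=\Pi_\phi$ act at each $x$ as the orthogonal projection of $\R^{\cY_0}$ onto $\{\nu_1,\nu_2\}^\perp$. It is self-adjoint, smooth in $\phi$, and has kernel $N_\phi$. Denote its range by $M_\phi$, and put
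\[
\cD=\{(\phi,f):\phi\in\Phi,\ f\in M_\phi,\ f>0\}.
\]
After normalization, each such $f$ is the density of a law in $\cF$ with parameter $\phi$. The set $\cD$ is nonempty: apply $\Pi_{\phi_*}$ to the probability vector from (R), which stays positive because $\cX$ is small. It is open in a closed subset of $\Phi\times\mathcal E$, so Baire's theorem applies to it. It is also a Banach manifold, with charts $(\phi,h)\mapsto(\phi,\Pi_\phi h)$ for $\phi$ near $\phi'$ and $h\in M_{\phi'}$. Its tangent vectors $(\xi,\dot f)$ realize every $\xi=(u,\dot\psi)\in\R^{p+1}$, and those with $\xi=0$ are given by $\dot f\in M_\phi$.

\paragraph{Elementary facts.}
For $u\in\R^p$ write $z_u=z^\top u$. Open subsets of $\cX$ are relatively open and nonempty.
\begin{itemize}
\item[(F1)] If $u\neq0$, then $z_u\ne0$ on a dense open subset of $\cX$. The multiples of $z(x)$, for $x$ in an open set, cover an open subset of $\R^p$. For pairwise nonproportional $u$, the functions $1/z_u$ are linearly independent on any open set where they are defined, because the rational functions $1/(x^\top u)$ have distinct poles.
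\item[(F2)] The polynomials $1,\nu_1,\nu_2,\nu_1\nu_2,\nu_2^2$ have degrees $0,\dots,4$, so they are linearly independent on $\cY_0$ at each $x$. Hence $\Pi1$, $\Pi(\nu_1\nu_2)$ and $\Pi(\nu_2^2)$ are linearly independent at each $x$, and $\Pi$ is injective on functions of $x$ alone. Moreover $\Pi(\nu_1^2)=\psi V\,\Pi1$.
\item[(F3)] Let $A\subset M_\phi$ be a finite-dimensional subspace. If $\ip fh=0$ for all $f$ in a nonempty open subset of $M_\phi\cap A^\perp$, then $\Pi h\in A$. Indeed, the equality extends to the whole subspace, and we may take for $f$ the component of $\Pi h$ orthogonal to $A$.
\end{itemize}
We also use standard properties of semialgebraic sets \citep{bochnak}. For a semialgebraic map, the dimension of the domain minus that of the image lies between the smallest and the largest dimension of a nonempty fiber. A semialgebraic set of positive dimension contains a nonconstant continuous arc. The sets to which we apply these facts are semialgebraic because the functions defining them lie in a fixed finite-dimensional space and depend polynomially on the variables.

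\paragraph{The manifold of limits.}
Write $J(f,\theta)=\ip f{\nabla^2L(\theta)}$ and $s=\nabla L(\theta)$. Let $\spn(s)\subset\mathcal E$ be the span of the components of $s$.

\begin{lemma}\label{lem:geom}
Let $C(\phi,f,\theta)$ be a vector-valued function, continuous where $J(f,\theta)$ is positive definite. Suppose that for each $(\phi,f)\in\cD$ there is $\theta$ such that
\begin{equation}\label{eq:branch}
\ip fs=0,\qquad J(f,\theta)\text{ is positive definite},\qquad C(\phi,f,\theta)=0.
\end{equation}
Then there are a nonempty open set $\cD_0\subseteq\cD$, a smooth map $T:\cD_0\to\Theta$ and an integer $r$ with the following properties.
\begin{enumerate}
\item[(a)] The point $\theta=T(\phi,f)$ satisfies \eqref{eq:branch}, and $R=\Pi\spn(s)$ has dimension $r$.
\item[(b)] The map $(\phi,T)$ is a submersion of $\cD_0$ onto a manifold $S$ of dimension $p+1+r$. Its fiber $\cL_\sigma$ over $\sigma=(\phi,\theta)$ is a nonempty open subset of $M_\phi\cap R^\perp$.
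\item[(c)] Call a tangent vector of $S$ vertical if its $\phi$-component vanishes. The map $\dot\theta\mapsto\Pi(\dot\theta^\top s)$ is an isomorphism from the vertical vectors onto $R$.
\item[(d)] For each $\xi\in\R^{p+1}$ there is a unique vector field $D_\xi$ on $S$ with $\phi$-component $\xi$ and $D_\xi L\in N_\phi$. It is smooth, and linear in $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a closed ball $\Theta_0\subset\Theta$ with rational center and radius, and an integer $j\geq1$. Consider the pairs $(\phi,f)$ for which all eigenvalues of $J(f,\cdot)$ are at least $1/j$ on $\Theta_0$, and \eqref{eq:branch} has a solution in the concentric closed ball of half the radius. By compactness they form a closed subset of $\cD$. These countably many sets cover $\cD$, so one of them has a nonempty interior $\cD_0$. On $\cD_0$, strict convexity makes the solution $T$ the only stationary point in $\Theta_0$. The implicit function theorem shows that $T$ is smooth, with derivative
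\begin{equation}\label{eq:ift}
\dot\theta=-J^{-1}\ip{\dot f}s .
\end{equation}

The dimension of $R$ is bounded and lower semicontinuous, so after shrinking $\cD_0$ it is a constant $r$. By \eqref{eq:ift}, the derivative of $T$ has rank $r$ on $M_\phi$, and so $(\phi,T)$ has constant rank $p+1+r$. A smooth map of constant finite rank on a Banach manifold is locally a submersion onto a submanifold \citep[Section~2.5]{abraham}. Shrinking $\cD_0$ again gives $S$. For $(\phi,f)\in\cD_0$ and $(\phi,\theta)\in S$, uniqueness shows that $T(\phi,f)=\theta$ if and only if $\ip f{\Pi s}=0$. This proves (a) and (b).

A vertical vector has the form $\dot\theta=-J^{-1}\ip\delta s$ with $\delta\in M_\phi$. If $\dot\theta^\top s\in N_\phi$, then $0=\ip\delta{\dot\theta^\top s}=-\dot\theta^\top J\dot\theta$, so $\dot\theta=0$. Both spaces in (c) have dimension $r$, which proves (c). For (d), take locally any smooth vector field with $\phi$-component $\xi$. The derivative of $L$ along it projects into $R$, and by (c) a unique smooth vertical correction removes this projection.
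\end{proof}

We write $D_u$ for $\xi=(u,0)$ and $D_\psi$ for $\xi=(0,1)$. On functions of $\phi$ these fields act as ordinary directional derivatives, so their Lie brackets are vertical. Put
\[
e_u=D_uL=a_u\nu_1+b_u\nu_2,\qquad e_\psi=D_\psi L=a_\psi\nu_1+b_\psi\nu_2,
\]
where $a_u=\mathbf a^\top u$ and $b_u=\mathbf b^\top u$. The coefficients are continuous functions of $x$ that depend smoothly on $\sigma\in S$. For any such $e=a\nu_1+b\nu_2$, direct differentiation gives
\begin{equation}\label{eq:deriv}
\begin{split}
D_ue&=-az_u+\{D_ua-b(2+\psi V'')z_u\}\nu_1+(D_ub)\nu_2,\\
D_\psi e&=-bV+(D_\psi a-bV')\nu_1+(D_\psi b)\nu_2 .
\end{split}
\end{equation}

\subsection{Proof of Theorem~\ref{th:lower}}

Choose the local submodel so that $V'\neq0$ throughout. Apply Lemma~\ref{lem:geom}, letting $C=0$ express that the $\beta$-components of $\theta$ and $\phi$ agree and that \eqref{eq:cal} holds. Identity \eqref{eq:cal} is unaffected when $f$ is rescaled, so we may use $\ip f\cdot$ in place of $\E$.

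\paragraph{Step 1: an information identity.}
Fix $\sigma\in S$ and $f\in\cL_\sigma$. The $\beta$-component of $T$ is constant along $M_\phi$. By \eqref{eq:ift} and (F3), the components of $\iota=-(J^{-1}s)_\beta$ therefore lie in $N_\phi$. Since $\Sigma$ is invertible, it follows that $R=\Pi\spn(s_\lambda)$, where $s_\lambda=\nabla_\lambda L$. Define
\[
K=\spn(s_\lambda)\cap N_\phi,\qquad W=\{a:a\nu_1+b\nu_2\in K\text{ for some }b\},\qquad m=\dim W.
\]
These depend on $\sigma$ only, and
\begin{equation}\label{eq:count}
r+m\le r+\dim K\le k .
\end{equation}

Let $(\xi,\dot f)$ be tangent to $\cD$, with $\xi=(u,\dot\psi)$. Differentiating $\ip f{a\nu_1+b\nu_2}=0$ with $a,b$ fixed gives
\begin{equation}\label{eq:tangent}
\ip{\dot f}{a\nu_1+b\nu_2}=\ip f{az_u+bV\dot\psi}.
\end{equation}
Call $\xi$ \emph{free} if the right side vanishes whenever $a\nu_1+b\nu_2\in K$. For a free $\xi$, the functional $\ip{\dot f}\cdot$ on $\spn(s_\lambda)$ factors through $\Pi$, so it equals $\ip\delta\cdot$ for some $\delta\in R\subset M_\phi$. Replacing $\dot f$ by $\dot f-\delta$, we obtain a tangent vector with the same $\xi$ and with
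\begin{equation}\label{eq:free}
\ip{\dot f}{s_\lambda}=0 .
\end{equation}

The direction $(u,0)$ is free exactly when $u$ belongs to
\[
U(f)=\{u\in\R^p:\ip f{wz_u}=0\text{ for all }w\in W\},
\]
a space of dimension at least $p-m$. For $u\in U(f)$, let $\dot f_u$ satisfy \eqref{eq:free} and let $\dot\theta_u$ be given by \eqref{eq:ift}. Then $J\dot\theta_u=(c_u,0)$ for some $c_u\in\R^p$, so $\dot\theta_u^\top s=-c_u^\top\iota\in N_\phi$. By Lemma~\ref{lem:geom}(d), this function is $e_u$. For $u,v\in U(f)$, equations \eqref{eq:cal}, \eqref{eq:ift} and \eqref{eq:tangent} now give
\begin{equation}\label{eq:info}
\ip f{e_ue_v}=c_u^\top\Sigma c_v=\dot\theta_u^\top J\dot\theta_v=-\ip{\dot f_v}{e_u}=-\ip f{a_uz_v}.
\end{equation}
The $\beta$-component of $\dot\theta_u$ is $u$. Taking $v=u$ thus shows that $a_u\not\equiv0$ for every nonzero $u\in U(f)$. By (F2) we also have, for all $u,v\in\R^p$,
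\begin{equation}\label{eq:expand}
\Pi(e_ue_v+a_uz_v)=a_u(\psi Va_v+z_v)\,\Pi1+(a_ub_v+b_ua_v)\,\Pi(\nu_1\nu_2)+b_ub_v\,\Pi(\nu_2^2).
\end{equation}

\paragraph{Step 2: the score is locally the quasi-score.}
We claim that if $r+m<p$ at $\sigma$, there is an open set $O\subseteq\cX$ such that
\begin{equation}\label{eq:claim}
\mathbf a=-z/(\psi V),\qquad\mathbf b=0\qquad\text{on }O .
\end{equation}

\emph{Case $m=0$.} Here $U(f)=\R^p$ for all $f\in\cL_\sigma$. By \eqref{eq:info} and (F3), the function \eqref{eq:expand} lies in $R$ for all $u,v$. Expand it in a basis of $R$, with coefficients bilinear in $(u,v)$, and use (F2). With $\bar{\mathbf a}=\psi V\mathbf a+z$, we find that the matrices
\[
\mathbf a\bar{\mathbf a}^\top,\qquad\mathbf a\mathbf b^\top+\mathbf b\mathbf a^\top,\qquad\mathbf b\mathbf b^\top
\]
lie, for all $x$, in one space $\mathcal Q$ of dimension at most $r<p$.

Let $\cX_1$ be the set where $\bar{\mathbf a}\ne0$ or $\mathbf b\ne0$. Suppose that $\mathbf a$ takes linearly independent values at $p$ points of $\cX_1$. Choose $v$ orthogonal to none of the nonzero values of $\bar{\mathbf a}$ and $\mathbf b$ at these points. At each point, $\mathbf a\in\mathcal Qv$: use the last two matrices if $\mathbf b\neq0$, and the first otherwise. This gives $\dim\mathcal Q\ge p$, which is false. Hence $\mathbf a(\cX_1)$ spans a proper subspace of $\R^p$. On the other hand $\mathbf a(\cX)$ spans $\R^p$, because $a_u\not\equiv0$ for all $u\ne0$. The set $O$ where $\mathbf a$ leaves that subspace is thus open, nonempty and disjoint from $\cX_1$. This proves \eqref{eq:claim}.

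\emph{Case $m\ge1$.} Now $r\le p-2$. Fix $f_0\in\cL_\sigma$ and note that $\dim U(f_0)\ge r+1$. We argue in three parts.

(i) \emph{The vector $\mathbf a$ is parallel to $z$.} The bracket $[D_u,D_v]$ is vertical, so \eqref{eq:deriv} gives
\[
\Pi(a_uz_v-a_vz_u)=\Pi(D_ue_v-D_ve_u)\in R .
\]
As above, the matrices $\mathbf az^\top-z\mathbf a^\top$, $x\in\cX$, span a space $\mathcal A$ of dimension at most $r$. The pairs $(A,\zeta)$, with $A\in\mathcal A$ of unit norm and rank two and $\zeta$ in the range of $A$, form a semialgebraic set of dimension at most $(r-1)+2<p$. If $\mathbf a$ were not parallel to $z$ at some point, the same would hold on an open set. All multiples of $z(x)$ for $x$ in that set would then occur as $\zeta$, contrary to (F1). Hence $\mathbf a=\alpha z$ for a continuous function $\alpha$. The set $O=\{\alpha\ne0\}$ is nonempty, because $U(f_0)\ne\{0\}$.

(ii) \emph{There is an open set $\mathcal U\subset\R^p$ each of whose points lies in $U(f)$ for some $f\in\cL_\sigma$.} We first find $u_0\in U(f_0)$ such that $\Pi(wz_{u_0})\notin R$ for every nonzero $w\in W$. Suppose there is none. Let $A$ be an affine hyperplane of $U(f_0)$ that misses the origin. The set
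\[
\{(u,w)\in A\times W:w\ne0,\ \Pi(wz_u)\in R\}
\]
contains a punctured line over each $u\in A$, so its dimension is at least $r+1$. Its map $(u,w)\mapsto\Pi(wz_u)$ into $R$ therefore has an infinite fiber. On that fiber $wz_u$ is a fixed function $h\not\equiv0$, and $u$ determines $w$, by (F1) and (F2). Thus, on $\{h\ne0\}$, the space $W$ contains $h/z_u$ for infinitely many pairwise nonproportional $u$. By (F1) this contradicts $\dim W<\infty$.

So $u_0$ exists, and for $u$ near $u_0$ the space $R+\Pi(Wz_u)$ has dimension $r+m$ and varies continuously. Let $f_u$ be the component of $f_0$ orthogonal to this space. Then $f_u\to f_0$ in $\mathcal E$ as $u\to u_0$. Hence $f_u\in\cL_\sigma$ and $u\in U(f_u)$ for all $u$ in a neighborhood $\mathcal U$ of $u_0$.

(iii) \emph{Conclusion.} For $u\in\mathcal U$, identity \eqref{eq:info} with $v=u$ holds for all $f$ in a nonempty open subset of $M_\phi\cap\{R+\Pi(Wz_u)\}^\perp$. By (F3) there are $h\in R$ and $w\in W$ with
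\begin{equation}\label{eq:arc}
\Pi(e_u^2+a_uz_u-wz_u)=h .
\end{equation}
Take any ball in $\mathcal U$. The solutions $(u,h,w)$ of \eqref{eq:arc} with $u$ in this ball form a semialgebraic set of dimension at least $p>r+m$. Hence \eqref{eq:arc} holds with fixed $(h,w)$ along a nonconstant arc $u(t)$ in the ball. By \eqref{eq:expand} and (F2), at each $x$ the quantities
\[
\alpha(\psi V\alpha+1)z_{u(t)}^2-wz_{u(t)},\qquad\alpha z_{u(t)}b_{u(t)},\qquad b_{u(t)}^2
\]
do not depend on $t$. For $x$ in a dense subset of $O$, the value $z_{u(t)}$ runs through a nondegenerate interval, by (F1). There the first quantity forces $\psi V\alpha=-1$. The third makes $b_{u(t)}$ constant in $t$, and the second then makes it zero. By continuity both conclusions hold on all of $O$. The ball was arbitrary, so $b_u=0$ on $O$ for a dense set of $u\in\mathcal U$, and therefore $\mathbf b=0$ on $O$. This proves \eqref{eq:claim}.

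\paragraph{Step 3: the inequality $r+m<p$ cannot hold at every point of $S$.}
Suppose it does. For each member $O$ of a countable base of $\cX$, the points of $S$ at which \eqref{eq:claim} holds form a closed set, and by Step 2 these sets cover $S$. By Baire's theorem, \eqref{eq:claim} holds with one set $O$ on a nonempty open set $S'\subseteq S$. From now on $x\in O$ and $\sigma\in S'$. Then $e_u=-z_u\nu_1/(\psi V)$, and so $D_\psi e_u=z_u\nu_1/(\psi^2V)$.

At each $\sigma$, the linear map $u\mapsto[D_u,D_\psi]$ takes values in the vertical space, of dimension $r<p$. Choose $u\ne0$ in its kernel. At this $\sigma$ we have $D_ue_\psi=D_\psi e_u$, and comparing coefficients in \eqref{eq:deriv} gives
\begin{equation}\label{eq:three}
a_\psi z_u=0,\qquad D_ua_\psi-b_\psi(2+\psi V'')z_u=\frac{z_u}{\psi^2V},\qquad D_ub_\psi=0 .
\end{equation}
By (F1), the first equation gives $a_\psi=0$. This holds at every $\sigma\in S'$, so the derivatives of $a_\psi$ vanish as well. The second equation then gives
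\[
b_\psi\,\psi^2V(2+\psi V'')=-1
\]
at every $\sigma\in S'$. Differentiating along $D_u$, and using the third equation and (F1), we get
\[
2V'+\psi(VV'')'=0 .
\]
This holds for all $x\in O$ and all $(\beta,\psi)$ in the projection of $S'$, which is open. Varying $\psi$ gives $V'=0$, a contradiction. In view of \eqref{eq:count}, we have proved that $k\ge p$.

\paragraph{Step 4: hierarchical quasi-posteriors.}
Assume \eqref{eq:hier} and $k\le p$. Then $J_{\beta\lambda}=0$, and \eqref{eq:cal} reduces to $\Psi(\lambda)=\psi$ on $S$. For a free direction, \eqref{eq:ift} and \eqref{eq:free} give $\dot\lambda=0$, and hence $\dot\psi=0$. The free directions form a space of dimension at least $p+1-\dim K\ge r+1$. Consequently $\dim U(f)\ge r+1$ throughout $\cD_0$.

Fix $\sigma$. The space $U(f)$ is the orthogonal complement of the range of the linear map $\Gamma_f:W\to\R^p$, $w\mapsto\ip f{wz}$. Choose $f\in\cL_\sigma$ to maximize its rank. Let $w\in\ker\Gamma_f$ and $\delta\in M_\phi\cap R^\perp$. Then $\Gamma_\delta w$ lies in the range of $\Gamma_f$. Otherwise $\Gamma_{f+t\delta}$, which maps $w/t$ to $\Gamma_\delta w$, would have larger rank for small $t\ne0$. Thus $\ip\delta{wz_u}=0$ for all $u\in U(f)$, and (F3) gives $\Pi(wz_u)\in R$. If $w\ne0$, the map $u\mapsto\Pi(wz_u)$ is injective, which contradicts $\dim U(f)>r$. Hence $\Gamma_f$ is injective and $m=p-\dim U(f)<p-r$. This holds at every $\sigma$, contrary to Step 3. Therefore $k\ge p+1$. \qed

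\subsection{Proof of Theorem~\ref{th:upper}}

The next lemma is a routine application of Laplace's method, arranged so that two moments suffice.

\begin{lemma}\label{lem:bvm}
Let $\Theta$ be bounded, and let the prior have a continuous positive density on it. Let $L$ be a polynomial of degree at most two in $y$, with coefficients smooth near $\bar\Theta\times\cX$, and suppose that $\nabla_\beta L=-\omega(\theta,x)\,z\,(y-\mu)$ for a smooth scalar function $\omega$. Let $F\in\cF$, and suppose that $\E L$ has a unique minimizer over $\bar\Theta$, of the form $\theta_F=(\beta_0,\lambda_F)\in\Theta$, with positive definite Hessian. Then the update is regular at $F$, with
\[
\Sigma=\{\E(\omega zz^\top)\}^{-1},\qquad\iota=\Sigma\,\omega z(y-\mu),
\]
evaluated at $\theta_F$.
\end{lemma}

\begin{proof}
Since $y-\mu$ has conditional mean zero, $J_{\beta\lambda}=0$ and $J_{\beta\beta}=\E(\omega zz^\top)$. This gives the formulas for $\Sigma$ and $\iota$.

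The loss and its derivatives up to third order are bounded by a multiple of $1+y^2$. Hence the average loss $L_n$ and its Hessian converge uniformly and almost surely to their expectations. A minimizer $\hat\theta$ of $L_n$ therefore tends to $\theta_F$. For some $c>0$ and all large $n$, the difference $L_n(\theta)-L_n(\hat\theta)$ is at least $c|\theta-\hat\theta|^2$ on a fixed small ball around $\theta_F$, and at least $c$ outside it. By Taylor expansion and dominated convergence, the posterior of $\sqrt n(\theta-\hat\theta)$ converges in total variation to $\mathcal N(0,J^{-1})$.

It remains to expand $\hat\beta$. Put $A(\theta,x)=\omega z$. The equation $\nabla_\beta L_n(\hat\theta)=0$ reads
\[
\{J_{\beta\beta}+o_P(1)\}\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^nA(\hat\theta,x_i)\{y_i-\mu(x_i,\beta_0)\}.
\]
The functions $A(\theta,x)\{y-\mu(x,\beta_0)\}$ have mean zero for every $\theta$. Near $\theta_F$ they are Lipschitz in $\theta$ with a square integrable constant. Their empirical process is thus asymptotically equicontinuous \citep[Example~19.7 and Lemma~19.24]{vaart}, and replacing $\hat\theta$ by $\theta_F$ changes the right side by $o_P(1)$.
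\end{proof}

Fix $F\in\cF$, write $\mu_0=\mu(x,\beta_0)$, and let
\[
Q(\beta)=\E\{\ell(\beta)-\ell(\beta_0)\}=\E\int_{\mu_0}^{\mu(x,\beta)}\frac{t-\mu_0}{V(t)}\,dt .
\]
This is positive unless $\beta=\beta_0$, and its Hessian at $\beta_0$ is $I_F$. Up to a constant, the expectation of \eqref{eq:double} is
\[
\frac{Q(\beta)}\psi+\Big(\frac1{\psi_1}-\frac1\psi\Big)Q(\gamma)+\E\,\textsc{kl}\big[\mathcal N\{\mu_0,\psi_0V(\mu_0)\}\,\big\|\,\mathcal N\{\mu_\gamma,\psi V(\mu_\gamma)\}\big],
\]
where $\mu_\gamma=\mu(x,\gamma)$ and \textsc{kl} is the Kullback--Leibler divergence. The three terms are nonnegative on $\bar\Theta$, and they all vanish only at $(\beta_0,\psi_0,\beta_0)$. At that point the Hessian, as a quadratic form in $(\dot\beta,\dot\psi,\dot\gamma)$, is at least
\[
\frac{\dot\beta^\top I_F\dot\beta}{\psi_0}+\frac{\dot\gamma^\top I_F\dot\gamma}{\psi_0}+\frac12\,\E\Big\{\Big(\frac{\dot\psi}{\psi_0}+\frac{V'z^\top\dot\gamma}{V}\Big)^2\Big\},
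\]
which is positive definite.

Up to a constant, the expectation of \eqref{eq:harvey} is also an expected Gaussian divergence. It vanishes only when $\beta=\beta_0$ and $\lambda=c_1\beta_0+(c_0+\log\psi_0,0,\dots,0)^\top$. Its Hessian there is block diagonal, with blocks $I_F/\psi_0$ and $\E(xx^\top)/2$.

In both cases Lemma~\ref{lem:bvm} applies with $\omega(\theta_F,x)=1/\{\psi_0V(\mu_0)\}$. This gives the stated $\iota$ and $\Sigma$, and $\E(\iota\iota^\top)=\psi_0I_F^{-1}=\Sigma$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

\paragraph{Lower bound.}
We may assume $\kappa_+<\infty$. Fix $\phi\in\Phi$. Since $\psi>1$, the point $(\mu,\mu^2+\psi\mu)$ is the moment vector of a negative binomial law, so it is interior to the convex hull of $\{(y,y^2):y\in\cY\}$. By compactness, for all large $N$ it is interior to the hull of $\{(y,y^2):0\le y\le N,\ y\in\cY\}$ for every $x\in\cX$. The mean map of the exponential family on $\{0,\dots,N\}$ with statistic $(y,y^2)$ is a diffeomorphism onto that interior. It supplies positive conditional probabilities, continuous in $x$, with the required moments. In particular (R) holds.

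Write $\theta_F=T(\phi)$ and $s=\nabla L\{T(\phi)\}$. The vector $s$ has mean zero under every law in $\cF$ with parameter $\phi$. Applying (F3) on $\cX\times\{0,\dots,N\}$ for all large $N$ shows that $s=a^s\nu_1+b^s\nu_2$ on $\cX\times\cY$. The vector coefficients are determined by the values at $y=0,1,2$, so they are continuous in $x$ and smooth in $\phi$. We now use the notation of Appendix~\ref{app:prelim}, with $D_u$ and $D_\psi$ the ordinary derivatives of $L\{T(\phi)\}$. They commute, and comparing the constant terms in \eqref{eq:deriv} gives
\begin{equation}\label{eq:mixed}
a_uz_v=a_vz_u,\qquad a_\psi z_u=b_uV\qquad(u,v\in\R^p).
\end{equation}
The first identity means that $\mathbf a=-\omega z$ for a scalar function $\omega(x,\beta,\psi)$.

Let the covariates be uniform on an open set $O\subseteq\cX$. Since $k<p$, there is $u\neq0$ with $\E(a^s_\lambda z_u)=0$. This choice does not involve the conditional law of the response. Put $\dot\theta=D_uT$, whose $\beta$-component is $u$. Applying \eqref{eq:deriv} to $s$ and taking expectations gives $J\dot\theta=-\E(a^sz_u)=(c,0)$ for some $c\ne0$. Thus $c^\top\iota=-e_u$ and $c^\top\Sigma c=\dot\theta^\top J\dot\theta=\E(\omega z_u^2)>0$, so that
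\begin{equation}\label{eq:ratio}
\kappa(F,c)=\E(e_u^2)/\E(\omega z_u^2).
\end{equation}

First take $O=\cX$. Give conditional probability $j^{-3}$ to a large integer $j$, and restore the first two moments by adjusting the exponential family above. This is possible because the adjustment tends to zero uniformly in $x$. The denominator in \eqref{eq:ratio} is unchanged, while the numerator is at least $j^{-3}\E\{e_u(x,j)^2\}=j\,\E(b_u^2)+O(1)$. As $\kappa_+<\infty$, we must have $b_u\equiv0$. By \eqref{eq:mixed} and (F1), $a_\psi\equiv0$ and then $\mathbf b\equiv0$. This holds for every $\phi$.

The remaining coefficients of $D_ve_\psi=D_\psi e_v$ now give $D_vb_\psi=0$ for all $v$, and $D_\psi\omega=2b_\psi$. Since $B$ is convex,
\begin{equation}\label{eq:additive}
\omega(x,\beta,\psi)+\omega(x,\beta',\psi')=\omega(x,\beta,\psi')+\omega(x,\beta',\psi)
\end{equation}
for all $\beta,\beta'\in B$ and $\psi,\psi'\in(\psi_1,\psi_2)$.

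The denominator in \eqref{eq:ratio} is positive for every $O$, so $\omega\ge0$ everywhere. The numerator equals $\E(\omega^2\psi\mu z_u^2)$, so \eqref{eq:ratio} is a weighted average of $\omega\psi\mu$ over $O$. Shrinking $O$ to a point yields $\kappa_-\le\omega\psi\mu\le\kappa_+$ everywhere. In \eqref{eq:additive}, let $\beta$ and $\beta'$ have zero slopes and means tending to $\mu_1$ and $\mu_2$, and let $\psi\to\psi_1$ and $\psi'\to\psi_2$. After multiplication by $\mu_1\mu_2\psi_1\psi_2$ we obtain
\[
\kappa_-(\mu_1\psi_1+\mu_2\psi_2)\le\kappa_+(\mu_1\psi_2+\mu_2\psi_1).
\]
The two sums equal $2\bar\mu\bar\psi(1+\varepsilon)$ and $2\bar\mu\bar\psi(1-\varepsilon)$, which proves the first part of \eqref{eq:minimax}. If $|\kappa-1|\le t$ always, then $(1-\varepsilon)(1+t)\ge(1+\varepsilon)(1-t)$, that is, $t\ge\varepsilon$.

\paragraph{Attainment.}
For \eqref{eq:best} we have $\nabla_\beta L=-\omega(\mu,\psi)z(y-\mu)$, where
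\[
\omega(\mu,\psi)=\frac1{\bar\psi\mu}+\frac1{\bar\mu\psi}-\frac1{\bar\mu\bar\psi},\qquad
\omega\psi\mu=1-\Big(\frac\mu{\bar\mu}-1\Big)\Big(\frac\psi{\bar\psi}-1\Big)\in[1-\varepsilon,1+\varepsilon]
\]
on $[\mu_1,\mu_2]\times[\psi_1,\psi_2]$. In particular $\omega>0$ there. Up to a constant,
\[
\E L(\beta,\psi)=\E\int_{\mu_0}^{\mu}(t-\mu_0)\,\omega(t,\psi)\,dt+\frac{\E(\mu_0)}{2\bar\mu}\Big(\frac{\psi_0}\psi+\log\psi\Big).
\]
The unique minimizer is $(\beta_0,\psi_0)$. The Hessian there is block diagonal, with positive definite blocks $\E(\omega zz^\top)$ and $\E(\mu_0)/(2\bar\mu\psi_0^2)$. By Lemma~\ref{lem:bvm} the update is regular, and with $u=\Sigma c$ we have $\kappa(F,c)=\E(\omega^2\psi_0\mu_0z_u^2)/\E(\omega z_u^2)\in[1-\varepsilon,1+\varepsilon]$. Together with the lower bound, this gives equality in \eqref{eq:minimax}. \qed

\subsection{Proof of Theorem~\ref{th:psi}}

Suppose that such an update exists, and let $d$ be the dimension of $\theta$. Since $H$ is not a polynomial, we can choose the local submodel so that $H^{(d)}(x^\top\beta)\ne0$ throughout. Apply Lemma~\ref{lem:geom} with the condition $\Sigma=\E(\iota_{\textsc p}^2)$, which for an unnormalized $f$ reads
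\begin{equation}\label{eq:pcal}
\ip f1^2\,\{J(f,\theta)^{-1}\}_{11}=\ip f{\iota_{\textsc p}^2}.
\end{equation}
The function $\iota_{\textsc p}$ depends only on $\phi$ and the covariate marginal of $f$.

Fix $\sigma\in S$ and $f\in\cL_\sigma$. Let $\delta\in\mathcal E$ be orthogonal to $1,y,y^2$ at each $x$, and satisfy $\ip\delta s=0$. For small $t$, the function $f+t\delta$ lies in $\cL_\sigma$ and has the same covariate marginal as $f$. Along this line the right side of \eqref{eq:pcal} is affine in $t$. Diagonalizing $J(f,\theta)$ and $J(\delta,\theta)$ simultaneously shows that the left side has the form $\sum_jc_j/(1+t\tau_j)$. This rational function is bounded at infinity, so it can be affine only if it is constant. Hence $\ip\delta{\iota_{\textsc p}^2}=0$ for all such $\delta$. By the argument for (F3), $\iota_{\textsc p}^2$ differs from an element of $\spn(s)$ by a function that is quadratic in $y$.

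Let $\Delta$ be the fourth divided difference in $y$ over five points of $\cY_0$. It annihilates cubics and maps $y^4$ to one. Since $\Delta(\iota_{\textsc p}^2)=H(x^\top\beta)$, we have shown that
\begin{equation}\label{eq:member}
H(x^\top\beta)\in\mathcal H_\sigma:=\Delta\spn(s)\qquad\text{for every }\sigma\in S,
\end{equation}
where $\dim\mathcal H_\sigma\le d$.

We finish with an invariance argument like the one used by \citet{jia} for central moments. Since $\Delta$ annihilates $N_\phi$, Lemma~\ref{lem:geom}(c) shows that $\mathcal H_\sigma$ is the range of the differential at $\sigma$ of the map $\Delta L$ on $S$. By Lemma~\ref{lem:geom}(d), $D_u(\Delta L)=0$, so $\Delta L$ is invariant under the flow of $D_u$. The flow consists of local diffeomorphisms, and so it leaves $\mathcal H_\sigma$ unchanged. For small $u$ it is defined near $\sigma$ up to time one, and it moves $\beta$ to $\beta+u$. By \eqref{eq:member}, the function $x\mapsto H\{x^\top(\beta+u)\}$ thus belongs to the fixed space $\mathcal H_\sigma$ for all small $u$.

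Differentiate at $u=0$, $j$ times in $u_2$ and $d-j$ times in $u_1$. Writing $x^{(2)}$ for the second coordinate of $x$, and recalling that the first equals one, we find that $\mathcal H_\sigma$ contains
\[
(x^{(2)})^jH^{(d)}(x^\top\beta),\qquad j=0,\dots,d .
\]
These $d+1$ functions are linearly independent, which contradicts $\dim\mathcal H_\sigma\le d$. \qed

\end{document}
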